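# The $T^{3/4}$ Barrier for Linear Bandits in Thick Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Arm features remove the number of arms from the leading regret term in matching bandits. The known bounds still scale with $1/\Delta^2$, and with $N$ players and strict preferences the gap $\Delta$ is at most $1/(N-1)$. They therefore say nothing once $N$ exceeds about $\sqrt T$. We ask how far they can be improved when arms have close substitutes. A market is *$\eta$-thick* if, up to error $\eta$, scaled-down copies of its contexts are plentiful among arms that rank the players identically. We fix the feature dimension $d$ and assume that the contexts have bounded leverage and that every player has $N$ arms of constant value.

For $d\ge3$, large $T$ and $\eta\ge e^{-T^{1/5}}$, we construct thick serial dictatorships with strict preferences in which every policy, even a centralized one, gives some player stable regret $\Omega\big(T^{3/4}/\sqrt{\log(T/\eta)}+T\sqrt\eta\big)$. So close substitutes do not restore the $\sqrt T$ rate of a single linear bandit. We also give a centralized algorithm with regret $O\big(T^{3/4}\log(NT)+T\sqrt{\eta\log(NT)}\big)$ against each player's best stable partner, with ties allowed and no gap assumption. When the market size and $1/\eta$ are polynomial in $T$, the two bounds agree up to logarithmic factors.

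## 1 Introduction

In a matching bandit, $N$ players learn their preferences over $K$ arms while competing for them. Each player's reward is compared with that of her partner in a stable matching (Liu et al., 2020). Tabular algorithms must try every arm, which is impractical in large markets.

Anonymous (2027) addresses this by giving each arm a fixed context in $\mathbb R^d$ and making rewards linear. For strict preferences, the regret of their CETGS algorithm has leading term at least $d\log T/\Delta^2$. With ties, their CEWI algorithm has regret $O(Nd\log T/\Delta^2)$. Neither term mentions $K$.

Market size nevertheless enters through the gap. A player's top $N$ rewards lie in $(0,1]$, so strict preferences force $\Delta\le1/(N-1)$. Scalability thus calls for a bound free of $\Delta$. In general there is none, because one player's near-tie can cost another a constant reward (Liu et al., 2020).

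That obstruction relies on an arm with no substitute, and a large market with few features should have many substitutes. A displaced player can take a nearly identical arm. One might then expect each player to face an ordinary linear bandit, with regret $\widetilde O(d\sqrt T)$. We show that this is false and find the correct rate.

Our contributions are as follows. (1) We define $\eta$-thick markets and show that contexts drawn uniformly from a cube give examples. (2) We construct regular thick markets in dimension three that force regret $\widetilde\Omega(T^{3/4}+T\sqrt\eta)$ for polynomially small $\eta$. Undetectable biases accumulate along a chain of competing players and move stable rewards by the square root of the bias. (3) We show that this rate is attained, up to logarithmic factors, on all regular thick markets of fixed dimension and polynomial size. Our centralized algorithm makes each player pay, in matching probability, for the uncertainty of the arms she takes.

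## 2 Related Work

**Bandit Learning in Matching Markets.** Most guarantees depend on a preference gap (Liu et al., 2020; Kong & Li, 2023; Kong et al., 2024). Sankararaman et al. (2021) prove an $\Omega(N\log T/\Delta^2)$ lower bound under serial dictatorship, and Xu et al. (2026) study exact regret frontiers in that setting. Gap-free guarantees are known when transfers are allowed (Jagadeesan et al., 2021). We use no transfers.

**Matching with Indifference.** Kong et al. (2025) compete with each player's worst stable partner. Lin et al. (2025) show that only a $\Theta(1/\log N)$ fraction of the best stable reward can be guaranteed to everyone. Their algorithm gives each player a fraction of an arm, and their analysis shows that one badly served player forces exponentially many others. Lemma C.1 uses the same growth principle. Thickness lets us keep the fraction close to one, and our prices absorb estimation error.

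**Contextual Matching Markets.** We use the reward model of Anonymous (2027). Their lower bound, $\Omega(\max\{N\log T/\Delta^2,d\log T/\Delta\})$, rests on an arm whose context lies outside the span of all others. Our markets have no such arm. Parikh et al. (2024) give gap-dependent bounds under a spectral condition. The closest gap-free result is the $\widetilde\Theta(T^{2/3})$ rate of Lin et al. (2026). There, contexts are redrawn every round and small gaps are assumed to be rare. Here, contexts are fixed and near-ties may persist forever.

**Large Markets and Proof Techniques.** Azevedo & Leshno (2016) and Lee (2017) show that stable outcomes are well behaved in continuum and random markets. Our preference vectors are worst-case. Thickness is a finite analogue of the generalized unimodality of Olshen & Savage (1970). The lower bound uses moment-matched priors, following Lepski et al. (1999) and Cai & Low (2011). The algorithm uses the lemma of Scarf (1967), as Nguyen & Vohra (2018) do for markets with couples.

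## 3 Problem Setting

There are $N$ players and $K\ge N$ arms. Arm $a$ has a known context $C_a\in\mathbb R^d$ and a known strict ranking $\succ_a$ of the players. Player $i$ has an unknown vector $\theta_i$. We assume $\|C_a\|_2\le1$, $\|\theta_i\|_2\le1$ and $\mu_{i,a}=\langle\theta_i,C_a\rangle\in(0,1]$. A player may have ties. A market is a *serial dictatorship* if all arms share one ranking.

In each of $T$ rounds, a policy chooses a possibly partial matching. Player $i$ receives $X_i(t)$, which is her mean reward plus conditionally 1-subgaussian noise if she is matched, and $0$ otherwise. The policy sees all rewards. It can therefore simulate any decentralized algorithm, including those of Anonymous (2027).

A matching is *stable* if no player strictly prefers an arm that is free or that ranks her above its partner. Let $\mu_i^*$ be the largest reward of player $i$ in any stable matching, and define
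$$\mathrm{Reg}_i(T)=T\mu_i^*-\mathbb E\sum_{t=1}^TX_i(t).$$
This dominates the regret against the worst stable partner. The two coincide in our lower bound, where the stable matching is unique.

**Definition 1 (Thickness).** For a set $\mathcal A$ of arms and $r\in(0,1]$, let $D_r(\mathcal A)$ be the set of arms $b$ such that some $a\in\mathcal A$ has the same ranking as $b$ and $\|C_b-rC_a\|_2\le\eta$. The market is *$\eta$-thick* if
$$|D_r(\mathcal A)|\ge(1-\eta)\,r^d\,|\mathcal A|\qquad\text{for all }\mathcal A\text{ and }r.$$

The factor $r^d$ is the volume lost by rescaling. A smaller $\eta$ is a stronger requirement.

**Definition 2 (Regularity).** Let $\Sigma=\frac1K\sum_aC_aC_a^\top$. An instance is *$(\kappa,\beta)$-regular* if $C_aC_a^\top\preceq\kappa\Sigma$ for every arm, and every player has at least $N$ arms with reward at least $\beta$.

**Proposition 3.1.** *Split the arms into $J$ equal groups, each with a common ranking, and draw the contexts independently and uniformly from $[0,1/\sqrt d]^d$. Let $N\le K/3$, and let every $\theta_i$ be a nonnegative unit vector. Suppose that $m\ge7\sqrt d$ is an integer and $K\ge3Jm^{d+2}\log(2Jm^d/\delta)$. With probability at least $1-\delta$, the instance is $(2/m)$-thick and $(60d,1/(3\sqrt d))$-regular.*

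The proof is in Appendix D.

## 4 Lower Bound for Thick Markets

Fix integers $k$, $L$ and $S\le L/4$. The *ladder market* has $k$ rays of $L$ arms each. For $z\in[k]$, put $y_z=z/(2k)$ and
$$v_z=\tfrac12\big((-1)^z,\ y_z,\ 1-y_z^2\big).$$
Arm $(z,\ell)$, at *level* $\ell\in\{0,\dots,L-1\}$ of ray $z$, has context $(1-\ell/L)v_z$.

The $N=S(k-1)$ players are the pairs $(s,j)$ with $0\le s<S$ and $j\in[k-1]$. Every arm ranks them lexicographically, smallest first. The players with a given $s$ form *sweep* $s$. With $Z_j=1+y_jy_{j+1}$, player $(s,j)$ has preference vector
$$\theta_{s,j}=\tfrac12\Big((-1)^{j+1}\xi_{s,j},\ \frac{y_j+y_{j+1}}{Z_j},\ \frac1{Z_j}\Big).$$
Only the *bias* $\xi_{s,j}\in[-\frac14,\frac14]$ is unknown. Expanding the inner product gives
$$\mu_{(s,j),(z,\ell)}=\frac14\Big(1-\frac\ell L\Big)\Big[1+(-1)^{z+j+1}\xi_{s,j}-\frac{(z-j)(z-j-1)}{4k^2Z_j}\Big].\tag{1}$$
So this player favors rays $j$ and $j+1$, which we call her *own rays*. A positive bias tilts her toward ray $j+1$.

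### 4.1 Theoretical Results

**Theorem 4.1.** *There are absolute constants $c,\kappa_0,T_1>0$ with the following property. Let $d\ge3$, $T\ge T_1$ and $e^{-T^{1/5}}\le\eta\le1/2$. There is an $\eta$-thick serial dictatorship with $K\le(T/\eta)^3$ arms such that every policy, on some $(\kappa_0,1/16)$-regular instance of it with strict preferences and unit Gaussian noise, satisfies*
$$\max_i\mathrm{Reg}_i(T)\ge c\left(\frac{T^{3/4}}{\sqrt{\log(T/\eta)}}+T\sqrt\eta\right).$$

The proof is in Appendix B.

**Discussion of the exponent.** Informally, biases of size $\sigma$ can sustain a difference of $\sigma$ between the best remaining arms of adjacent rays. Along $k$ rays these differences add up to $k\sigma$. On the other hand, shifting a constant fraction of all players by one ray changes the depletion of a typical ray by only about $1/k$. The two limits meet at $k=\sigma^{-1/2}$, where stable rewards move by $\sqrt\sigma$. Biases of size $\sigma\approx T^{-1/2}$ can be hidden statistically, and tie-breaking alone acts like a bias of size $\sigma\approx\eta$.

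There are two obstacles to making this a proof. The policy can pool evidence from all $N$ players, so we need priors that are indistinguishable jointly. It can also play unstable matchings, so we must show that no lottery over matchings satisfies both priors.

## 5 Algorithm Matching the Lower Bound

Each player gets a unit budget with which to buy matching probability. Given scores $U_{i,a}$ and prices $c_{i,a}\ge1$, call $x\in\mathbb R_{\ge0}^{N\times K}$ a *priced stable allocation* if
$$\sum_ac_{i,a}x_{i,a}\le1\ \text{ for all }i,\qquad\sum_ix_{i,a}\le1\ \text{ for all }a,$$
and every pair $(i,a)$ satisfies at least one of the following:

- **(P)** Player $i$ spends her whole budget, and $U_{i,b}\ge U_{i,a}$ whenever $x_{i,b}>0$.
- **(A)** Arm $a$ is full, and $j\succeq_ai$ whenever $x_{j,a}>0$.

Such an allocation exists by Lemma E.1. Apply it with one column per pair $(i,a)$, one row per player ordered by score, and one row per arm ordered by ranking. Under serial dictatorship, it suffices to let players buy greedily in priority order. Since all prices are at least one, $x$ is doubly substochastic, and so it is the marginal of a lottery over partial matchings.

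Set $\Lambda=\log(NT)$ and
$$H=\Lambda T^{-1/4}+\sqrt{\eta\Lambda},\qquad p=\frac{\log(3N/H)}H,\qquad\lambda=(d+1)H+2\eta,$$
$$\rho=1+\sqrt{2\Lambda+d\log(1+T)}.$$
If $H>1$, the guarantee below is trivial and the policy may play arbitrarily.

**Algorithm 1: Priced UCB** (input: the market, $T$, $\eta$, $\beta$)

1. For $T_0=\lceil HT\rceil$ rounds, play a uniformly random matching of all players.
2. In every later round:
   - From the past matches of each player $i$, form $V_i=I+\sum CC^\top$ and the ridge estimate $\hat\theta_i$.
   - Set $w_{i,a}=\rho\|C_a\|_{V_i^{-1}}$ and $U_{i,a}=\langle\hat\theta_i,C_a\rangle+w_{i,a}$.
   - Set $c_{i,a}=\exp\big(\lambda+4p(\eta+w_{i,a})/\beta\big)$.
   - Compute a priced stable allocation $x$ and play a random matching with marginals $x$.

### 5.1 Theoretical Results

**Theorem 5.1.** *Let $T\ge3$ and $0<\eta\le1/2$. On every $\eta$-thick, $(\kappa,\beta)$-regular instance, Priced UCB guarantees for every player*
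$$\mathrm{Reg}_i(T)\le C\Big(T^{3/4}\log(NT)+T\sqrt{\eta\log(NT)}\Big),$$
*where $C$ depends only on $d$, $\kappa$ and $\beta$.*

The proof is in Appendix C. Theorems 4.1 and 5.1 together give the minimax rate.

**Corollary 5.2.** *Fix $d\ge3$, $\kappa\ge\kappa_0$, $0<\beta\le1/16$ and $A>0$, and let $T^{-A}\le\eta\le1/2$. Over $\eta$-thick, $(\kappa,\beta)$-regular instances with $K\le(T/\eta)^3$, the minimax value of $\max_i\mathrm{Reg}_i(T)$ for centralized policies is $\widetilde\Theta(T^{3/4}+T\sqrt\eta)$.*

**Discussion of the prices.** If a player is badly served, the substitutes of her stable partner must be filled by players who are served almost as badly. Prices above one mean that it takes more than one such player to fill an arm. The number of badly served players then grows geometrically, which cannot continue for long among $N$ players. A wide confidence interval weakens one step of this argument, and the price of that arm compensates for it.

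## 6 Conclusion

In regular thick markets of fixed dimension $d\ge3$ and polynomial size, the gap can be removed from the regret at the rate $\widetilde\Theta(T^{3/4}+T\sqrt\eta)$, and no better. In the worst case, substitutes finer than $\eta\approx T^{-1/2}$ bring no further polynomial gain.

Our algorithm is centralized, plays matchings that need not be stable, and has no running-time guarantee beyond serial dictatorship. We have not optimized the dependence on $d$. The lower bound uses ladder markets, so the exact rates for $d=2$ and for the uniform contexts of Proposition 3.1 remain open.

## A Comparison with Earlier Bounds

| Reference | Regret | Setting |
|---|---|---|
| Anonymous (2027) | $O(Nd\log T/\Delta^2)$ | fixed contexts, ties, worst stable partner, decentralized |
| Lin et al. (2025) | sublinear, against a $1/O(\log N)$ fraction of $\mu_i^*$ | tabular, ties, centralized |
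| Lin et al. (2026) | $\widetilde\Theta(T^{2/3})$ | fresh random contexts, small gaps rare, centralized |
| Corollary 5.2 | $\widetilde\Theta(T^{3/4}+T\sqrt\eta)$ | fixed contexts, thick and regular, polynomial size, ties, best stable partner, centralized |

## B Proof of Theorem 4.1

For $d>3$, pad all vectors with zeros. Lemmas B.4 and B.5 each give a ladder market with $L\ge1/\eta$ and, for large $T$, with $K\le(T/\eta)^3$. Both are thick and regular by Lemma B.1. They force regret $\Omega(T^{3/4}/\sqrt{\log(T/\eta)})$ and $\Omega(T\sqrt\eta)$, respectively. Choosing the market with the larger bound proves the theorem. ∎

**Lemma B.1.** *There are absolute constants $k_0,\kappa_0$ such that every ladder instance with $k\ge k_0$ satisfies the assumptions of Section 3, is $(1/L)$-thick, and is $(\kappa_0,1/16)$-regular. If all biases are nonzero integer multiples of $\tau$, then preferences are strict for all but finitely many $\tau$.*

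*Proof.* The norm bounds are immediate. The bracket in (1) lies in $[1/2,5/4]$, so rewards lie in $(0,1]$. At least $kL/2\ge N$ arms have level at most $L/2$, and each is worth at least $1/16$ to everyone.

We have $\Sigma\succeq\frac1{3k}\sum_zv_zv_z^\top$. As $k\to\infty$, the average of $v_zv_z^\top$ tends to $\frac14\mathrm{diag}(1,G)$, where $G$ is the Gram matrix of $y$ and $1-y^2$ under the uniform law on $[0,1/2]$. This limit is positive definite. Hence $C_aC_a^\top\preceq I\preceq\kappa_0\Sigma$ for $k\ge k_0$.

For thickness, treat each ray separately and index its arms by $u=L-\ell\in[L]$. For a set $\mathcal A$ of indices, the intervals $(r(u-1),ru]$, $u\in\mathcal A$, have total length $r|\mathcal A|$. They therefore meet at least $r|\mathcal A|$ intervals $(u'-1,u']$ with $u'\in[L]$. Each such $u'$ satisfies $|u'-ru|\le1$ for some $u\in\mathcal A$, so its arm belongs to $D_r(\mathcal A)$.

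Finally, (1) is affine in the bias. Two arms give the same affine function only if they have the same level, the same parity of $z$, and the same value of $(z-j)(z-j-1)$. The last condition means $z=z'$ or $z+z'=2j+1$, and parity excludes the second case. So distinct arms tie for only finitely many $\tau$. ∎

With strict preferences, the stable matching is unique: players choose their best remaining arm in priority order. Each ray is then used from level $0$ onward. Call the number $n_z$ of arms already taken from ray $z$ its *load*. A player who chooses ray $z$ gets level $n_z$.

**Lemma B.2.** *Suppose that when player $(s,j)$ chooses, all loads are at most $L/2$ and adjacent loads differ by at most $L/(16k^2)$. Then she chooses one of her own rays. Moreover, writing $\xi$ for her bias:*

1. *If $|\xi|>|n_{j+1}-n_j|/L$, she chooses ray $j+1$ exactly when $\xi>0$.*
2. *If $0<|\xi|<1/(2L)$, she chooses the less loaded of her own rays. When their loads are equal, she chooses $j+1$ exactly when $\xi>0$.*

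*Proof.* Put $q_z=1-n_z/L\in[1/2,1]$, and let $B_z$ be the bracket in (1). For $z\notin\{j,j+1\}$, let $z'$ be her own ray of the same parity, and let $g=|z-z'|\ge2$. Then $(z-j)(z-j-1)\ge g(g-1)\ge g$. Since $Z_j\le5/4$, we get $B_{z'}-B_z\ge g/(5k^2)$. Therefore
$$q_{z'}B_{z'}-q_zB_z=(q_{z'}-q_z)B_{z'}+q_z(B_{z'}-B_z)\ge-\frac54\cdot\frac g{16k^2}+\frac g{10k^2}>0.$$
Between her own rays, she prefers $j+1$ exactly when $q_{j+1}(1+\xi)>q_j(1-\xi)$, that is, when
$$(q_j+q_{j+1})\,\xi>(n_{j+1}-n_j)/L.$$
Both claims follow from $1\le q_j+q_{j+1}\le2$. ∎

As long as players choose their own rays, each sweep adds at most two to any load. The condition $n_z\le L/2$ then follows from $S\le L/4$.

Let $\varphi_v$ denote the centered Gaussian law of variance $v$.

**Lemma B.3.** *Let $P_+$ and $P_-$ be finitely supported product priors on the biases, with marginals $P_{\pm,i}$. Assume that they are supported on strict instances with $|\xi_i|\le\bar\xi\le1/4$. Suppose that numbers $\ell_i^\pm\ge0$ and $\epsilon,h>0$ satisfy:*

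- *(a) $\sum_i\mathrm{TV}(P_{+,i}*\varphi_{1/T},\,P_{-,i}*\varphi_{1/T})\le\epsilon$.*
- *(b) Under $P_\pm$, with probability at least $1-\epsilon$, every player $i$ has her stable partner on one of her own rays, at level at most $\ell_i^\pm$.*
- *(c) $\frac1N\sum_i\min(\ell_i^+,\ell_i^-)\le\frac N{2k}-1-hL$.*

*Then every policy has $\max_i\mathrm{Reg}_i(T)\ge\frac T4(h-2\bar\xi-2\epsilon)$ on some instance in one of the two supports.*

*Proof.* By (1), each mean reward has the form $\mu^0+\alpha\xi_i$, with $\mu^0$ and $\alpha$ known and $|\alpha|\le1$. Take independent samples $W_{i,t}\sim\mathcal N(\xi_i,1)$ and $W'_{i,t}\sim\mathcal N(0,1)$. Whichever arm player $i$ receives in round $t$, her reward can be simulated as
$$\mu^0+\alpha W_{i,t}+\sqrt{1-\alpha^2}\,W'_{i,t}.$$
The mean of $W_{i,1},\dots,W_{i,T}$ is sufficient for $\xi_i$. By (a) and data processing, the laws of the entire interaction under the two priors are within total variation $\epsilon$.

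Let $Y_i\in[0,L]$ be the time-averaged level assigned to player $i$, counting an unmatched round as level $L$. Then $\mathbb E_-Y_i\ge\mathbb E_+Y_i-\epsilon L$. Each level has only $k$ arms, so every sequence of matchings satisfies
$$\frac1N\sum_iY_i\ge\frac1N\sum_{u=0}^{N-1}\Big\lfloor\frac uk\Big\rfloor\ge\frac N{2k}-1.\tag{2}$$

By (1), the expected reward of player $i$ per round is at most $\frac14(1-\mathbb E_\pm Y_i/L+\bar\xi)$. By (b), $\mathbb E_\pm\mu_i^*\ge\frac14(1-\ell_i^\pm/L-\bar\xi-\epsilon)$. Let $R$ be the largest regret of any player on any instance in the supports. Using both signs, for every $i$,
$$\frac{4R}T\ge\frac{\mathbb E_+Y_i-\min(\ell_i^+,\ell_i^-)}L-2\bar\xi-2\epsilon.$$
Average over $i$, and apply (2) and (c). ∎

**Lemma B.4.** *For large $T$ and $\eta\ge e^{-T^{1/5}}$, a ladder market with $L\ge1/\eta$ and $K=O(T^{1/4}(T^2+1/\eta))$ forces regret $\Omega(T^{3/4}/\sqrt{\log(T/\eta)})$ on strict instances.*

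*Proof.* Let $L$ be the least multiple of $128$ that is at least $\max(T^2,1/\eta)$. Put $S=L/128$, $k=\lceil T^{1/4}\rceil$ and $\epsilon=1/L$. Let $m$ be the least odd integer with $m\ge3\log_2L$, so $m=O(T^{1/5})$. Choose
$$\tau\in\Big[\frac1{4\sqrt{mT}},\frac1{2\sqrt{mT}}\Big]$$
outside the exceptional set of Lemma B.1.

*The priors.* Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, and put $\chi=(-1)^{(m-1)/2}$. Let $\nu_\pm$ be the law of $\tau\sum_u\varepsilon_u$ conditioned on $\prod_u\varepsilon_u=\pm\chi$. It is supported on odd multiples of $\tau$ of size at most $\bar\xi=m\tau$.

Condition on the first $m-1$ signs. They contribute to $\mathbb E[\mathrm{sign}(\sum\varepsilon_u)\prod\varepsilon_u]$ only when their sum is zero. So this expectation equals $\chi\gamma$, where
$$\gamma=2^{1-m}\binom{m-1}{(m-1)/2}\in\Big[\frac1{\sqrt{2m}},\frac1{\sqrt m}\Big].$$
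The conditioning has density $1\pm\chi\prod\varepsilon_u$, so $\nu_\pm(\xi>0)=(1\pm\gamma)/2$.

Under $P_\pm$, draw the bias of player $(s,j)$ independently from
$$y^2\delta_\tau+(1-y)^2\delta_{-\tau}+2y(1-y)\nu_\pm,\qquad y=j/k.$$
It is positive with probability $\pi_j^\pm=y\pm\gamma y(1-y)$.

*Condition (a).* With $\omega=\frac12(\delta_\tau-\delta_{-\tau})$, we have $\nu_+-\nu_-=2\chi\,\omega^{*m}$. Write $\varphi_{1/T}$ as the $m$-fold convolution of $\varphi_{1/(mT)}$. Young's inequality and then Pinsker's inequality give
$$\mathrm{TV}(\nu_+*\varphi_{1/T},\nu_-*\varphi_{1/T})\le\|\omega*\varphi_{1/(mT)}\|_1^m\le(\tau\sqrt{mT})^m\le2^{-m}.$$
Since $N\le L^2$ and $2^{-m}\le L^{-3}$, condition (a) holds.

*Condition (b).* Consider the auxiliary process in which each player $(s,j)$ takes ray $j+1$ if her bias is positive, and ray $j$ otherwise. Set $\pi_0^\pm=0$ and $\pi_k^\pm=1$. At the start of sweep $s$, the load of ray $z$ is a sum of at most $2S$ independent indicators, with mean
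$$s(\pi_{z-1}^\pm+1-\pi_z^\pm)=s\Big(1-\frac1k\mp\gamma\frac{k+1-2z}{k^2}\Big).\tag{3}$$
Put $B=\gamma S/(2k^2)$, which is at least $1$ for large $T$. By Hoeffding's inequality, all these loads are within $B$ of their means except with probability $2kS\exp(-B^2/S)$. Here
$$\frac{B^2}S=\frac{\gamma^2S}{4k^4}\ge\frac L{2^{14}mT}\ge\frac{\sqrt L}{2^{14}m}.$$
As $m=O(\log L)$, the failure probability is at most $\epsilon$ for large $T$.

On the good event, adjacent loads differ at every moment by at most
$$\frac{2\gamma S}{k^2}+2B+2\le8B=\frac{\gamma L}{32k^2}.$$
This is less than both $L/(16k^2)$ and $\tau L$. By Lemma B.2(1) and induction along the priority order, the auxiliary process produces the stable matching. For $z\in\{j,j+1\}$ we have $k+1-2z=k-2j\pm1$. So (3) gives condition (b) with
$$\ell_{s,j}^\pm=s\Big(1-\frac1k\Big)\mp\frac{s\gamma(k-2j)}{k^2}+5B.$$

*Condition (c).* Over all players, the average of $s(1-1/k)$ is at most $N/(2k)$. The average of $s$ is at least $S/4$, and that of $|k-2j|$ is at least $k/4$. Thus
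$$\frac1N\sum_i\min(\ell_i^+,\ell_i^-)\le\frac N{2k}-\frac{Bk}8+5B\le\frac N{2k}-1-\frac{Bk}{16}$$
once $k\ge96$. Condition (c) holds with $h=Bk/(16L)=\gamma/(4096k)$.

Finally, $\bar\xi/h=O(mT^{-1/4})$ and $\epsilon/h$ both tend to zero. Lemma B.3 gives regret $\Omega(Th)=\Omega(T^{3/4}/\sqrt m)$, and $m=O(\log(T/\eta))$. ∎

**Lemma B.5.** *For every $T$ and $\eta\le1/2$, a ladder market with $L\ge1/\eta$ and $K=O(\eta^{-3/2})$ forces regret $\Omega(T\sqrt\eta)$ on strict instances.*

*Proof.* Let $k$ be the least multiple of $16$ that is at least $\max(k_0,2048,\eta^{-1/2})$. Put $L=32k^2$ and $S=k^2/8$. Under $P_\pm$, every bias equals $\pm\tau$. Here $\tau\in(0,1/(2L))$ avoids the exceptional set of Lemma B.1 and will be taken small. Condition (a) holds with $\epsilon=N\tau\sqrt T$ by Pinsker's inequality.

We show by induction that each sweep adds one to every load except that of a single *skipped* ray, and that adjacent loads differ by at most one between sweeps. They then differ by at most $2=L/(16k^2)$ during a sweep, so Lemma B.2(2) applies throughout. Let $u_z$ be the number of times ray $z$ has been skipped. A player in sweep $s$ who takes ray $z$ gets level $s-u_z$.

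*Negative biases.* Suppose that rays $1,\dots,z^*$ have a common load and all later rays have load one less. Initially this holds with $z^*=k$. Each player $j<z^*$ sees equal loads and takes ray $j$. Each player $j\ge z^*$ sees a smaller load on ray $j+1$ and takes it. So ray $z^*$ is skipped, and the pattern recurs with $z^*-1$ in place of $z^*$, or with $k$ if $z^*=1$.

Hence $u_z\ge\lfloor s/k\rfloor$ at the start of sweep $s$. We may take $\ell_{s,j}^-=s(1-1/k)+1$, whose average is at most $N/(2k)+1$.

*Positive biases.* Suppose that $n_{z+1}-n_z\in\{0,1\}$ for all $z$, and let $z^*$ be the first index at which this difference is zero. Each player $j<z^*$ takes the less loaded ray $j$. Player $z^*$ sees equal loads and takes ray $z^*+1$. Each later player $j$ finds that ray $j$ has just gained one, so she takes ray $j+1$. Thus ray $z^*$ is skipped, and the differences remain in $\{0,1\}$.

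This rule is a one-dimensional sandpile. If $u_z=(m+1-z)_+$ for all $z$, the next $m+1$ sweeps skip rays $m+1,m,\dots,1$ in that order. Consequently $u_z=(m+1-z)_+$ after $m(m+1)/2$ sweeps. Only $m\le k/2$ occurs, so $z^*$ always exists.

Let $\ell_{s,j}^+$ be the level that player $(s,j)$ gets. Taking $m=k/4$ shows that, for $s\ge S/2$ and $j\le k/16$,
$$\ell_{s,j}^+\le s-\frac{3k}{16}\le\ell_{s,j}^--\frac k{16},$$
where we used $s/k\le k/8$. At least $N/32$ players are of this kind. Therefore
$$\frac1N\sum_i\min(\ell_i^+,\ell_i^-)\le\frac N{2k}+1-\frac k{512}\le\frac N{2k}-1-\frac k{1024}.$$
Conditions (b) and (c) hold with $h=1/(2^{15}k)=\Omega(\sqrt\eta)$. Choose $\tau$ so small that $2\tau+2\epsilon\le h/2$, and apply Lemma B.3. ∎

## C Proof of Theorem 5.1

Implicit constants depend only on $d,\kappa,\beta$. We must show that $\mathrm{Reg}_i(T)=O(HT)$. Since regret is at most $T$, we may assume that $T$ is large and $H$ is below a small constant. The parameter choices give
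$$1\le p\le2\Lambda/H,\qquad p\eta\le2H,\qquad\lambda=O(H),\qquad\rho=O(\sqrt\Lambda).$$

During the first $T_0$ rounds, the arms of any fixed player are independent and uniform. Apply Lemma E.3 to the matrices $\Sigma^{-1/2}CC^\top\Sigma^{-1/2}$ on the range of $\Sigma$. They have norm at most $\kappa$ and mean $I$. So, except with probability $Nd\,e^{-T_0/(8\kappa)}\le1/T$, every player has $V_i\succeq(T_0/2)\Sigma$ from then on. Regularity then gives $w_{i,a}\le\rho\sqrt{2\kappa/T_0}$, and hence
$$p\,w_{i,a}=O\big((\Lambda/H)^{3/2}T^{-1/2}\big)=O(T^{-1/8}).$$
Thus $\log c_{i,a}\le1$ for all pairs.

By Lemma E.2 with $\delta=1/(NT)$, except with probability $1/T$ we also have, in all rounds and for all pairs,
$$U_{i,a}-2w_{i,a}\le\mu_{i,a}\le U_{i,a}.\tag{4}$$

Consider a round $t>T_0$ in which both properties hold. This event is determined before the round is played. By Lemma C.1, player $i$ spends her whole budget, so her probability of being unmatched is
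$$1-\sum_ax_{i,a}=\sum_ax_{i,a}(c_{i,a}-1)\le2\sum_ax_{i,a}\log c_{i,a}.$$
By the same lemma and (4), every arm she buys has $\mu_{i,a}\ge\mu_i^*-H-\eta-2w_{i,a}$. Her conditional expected regret in this round is therefore at most
$$H+\eta+\sum_ax_{i,a}\big(2w_{i,a}+2\log c_{i,a}\big)=O(H)+O(p)\sum_ax_{i,a}w_{i,a}.$$

The last sum is the conditional expectation of the width of the arm she receives. By Lemma E.2 and Cauchy–Schwarz, those widths total at most $\rho\sqrt{2dT\log(1+T)}=O(\Lambda\sqrt T)$. Rounds in which either property fails contribute at most $2$ in expectation. Hence
$$\mathrm{Reg}_i(T)\le T_0+2+O(HT)+O(\Lambda^2\sqrt T/H)=O(HT),$$
because $H^2\ge\Lambda^2/\sqrt T$. ∎

**Lemma C.1.** *Suppose that $H\le1$, that (4) holds, and that $\log c_{i,a}\le1$ for all pairs. In any priced stable allocation, every player $i$ spends her whole budget and buys only arms with $U_{i,a}\ge\mu_i^*-H-\eta$.*

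*Proof.* All prices exceed one, so the total allocated mass is less than $N$. Player $i$ has $N$ arms with $U_{i,a}\ge\beta$, and one of them is not full. Condition (P) must hold for that arm. Thus she spends her whole budget, and
$$f_i:=\min\{U_{i,a}:x_{i,a}>0\}\ge\beta.$$

Fix any stable matching $M$. It matches every player, because $K\ge N$ and rewards are positive. Define
$$m_i=\mu_{i,M(i)},\qquad t_i=\log\frac{m_i}{f_i+\eta},\qquad\epsilon_{i,a}=\frac{4(\eta+w_{i,a})}\beta.$$
Then $c_{i,a}=e^{\lambda+p\epsilon_{i,a}}$, and $\epsilon_{i,a}\le1$ since $p\ge1$.

*Who holds the substitutes.* Fix $s\in[0,H]$ and let $\mathcal B_s=\{i:t_i>s\}$. Take any $a\in D_{e^{-s}}(M(\mathcal B_s))$. For some $i\in\mathcal B_s$, arm $a$ has the same ranking as $M(i)$ and $\|C_a-e^{-s}C_{M(i)}\|_2\le\eta$. Hence
$$U_{i,a}\ge\mu_{i,a}\ge e^{-s}m_i-\eta>f_i.$$
So (P) fails for $(i,a)$, and (A) holds. Arm $a$ is full, and every $j$ with $x_{j,a}>0$ satisfies $j\succeq_{M(i)}i$.

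For each such $j$ we have $\mu_{j,M(i)}\le m_j$. This is an equality if $j=i$, and otherwise it follows from the stability of $M$. Therefore
$$f_j\le U_{j,a}\le\mu_{j,a}+2w_{j,a}\le e^{-s}m_j+\eta+2w_{j,a}.$$
Using $f_j\ge\beta$ and $1-u/2\ge e^{-u}$ on $[0,1]$, we obtain
$$e^{-s}m_j\ge(f_j+\eta)(1-\epsilon_{j,a}/2)\ge(f_j+\eta)e^{-\epsilon_{j,a}}.$$
That is, $s\le t_j+\epsilon_{j,a}$.

All arms in $D_{e^{-s}}(M(\mathcal B_s))$ are full. Counting their mass, and using thickness and $1-\eta\ge e^{-2\eta}$, gives
$$e^{-2\eta-dH}|\mathcal B_s|\le\sum_{j,a}x_{j,a}\mathbf 1\{s\le t_j+\epsilon_{j,a}\}.\tag{5}$$

*Summing over $s$.* Let $\phi(t)=\exp(p\min\{t_+,H\})$ and $\Phi=\sum_i\phi(t_i)$. Multiply (5) by $pe^{ps}$ and integrate over $[0,H]$. Since $\phi(t+\epsilon)\le\phi(t)e^{p\epsilon}$ for $\epsilon\ge0$, the budget constraints give
$$e^{-2\eta-dH}(\Phi-N)\le\sum_j\phi(t_j)\sum_ax_{j,a}e^{p\epsilon_{j,a}}\le e^{-\lambda}\Phi.$$
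By the choice of $\lambda$, this says $\Phi-N\le e^{-H}\Phi$. Thus $\Phi\le2N/H<3N/H=e^{pH}$, which forces $t_i<H$ for every $i$. Consequently
$$f_i>e^{-H}m_i-\eta\ge m_i-H-\eta.$$
Since $M$ was arbitrary, we may replace $m_i$ by $\mu_i^*$. ∎

## D Proof of Proposition 3.1

Divide the cube into $m^d$ equal cells, each of diameter $1/m$. Let $\bar n=K/(Jm^d)$. By the Chernoff bound, with probability at least $1-\delta$, every group has between $(1-1/m)\bar n$ and $(1+1/m)\bar n$ arms in every cell. Assume this event.

For thickness, it suffices to consider a set $\mathcal A$ within one group and to count substitutes in that group. Let $Q$ be the union of the cells containing its contexts. It consists of at least $|\mathcal A|/((1+1/m)\bar n)$ cells. By volume, $rQ$ meets at least $r^d$ times as many cells. Every context in those cells is within $2/m$ of $rC_a$ for some $a\in\mathcal A$. This gives at least
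$$\frac{1-1/m}{1+1/m}\,r^d|\mathcal A|\ge\Big(1-\frac2m\Big)r^d|\mathcal A|$$
substitutes.

Let $X$ be uniform on the cube and let $u$ be a unit vector. Then $\mathbb E\langle u,X\rangle^2\ge1/(12d)$. Any point $x$ in the cell of $X$ satisfies $\langle u,x\rangle^2\ge\frac12\langle u,X\rangle^2-1/m^2$. Hence
$$u^\top\Sigma u\ge\Big(1-\frac1m\Big)\Big(\frac1{24d}-\frac1{m^2}\Big)\ge\frac1{60d},$$
which gives $\kappa=60d$.

By symmetry, at least half of the cube satisfies $\langle\theta_i,x\rangle\ge\|\theta_i\|_1/(2\sqrt d)\ge1/(2\sqrt d)$. The cells meeting this region contain at least $(1-1/m)K/2\ge N$ arms. Each is worth at least $1/(2\sqrt d)-1/m\ge1/(3\sqrt d)$ to player $i$. ∎

## E Technical Lemmas

**Lemma E.1** (Scarf, 1967; see Nguyen & Vohra, 2018). *Let $Q$ be a nonnegative matrix with no zero column. Let each row strictly order the columns in which it is positive. There is an $x\ge0$ with $Qx\le\mathbf 1$ such that every column $u$ has a row $r$ with the following properties: $Q_{r,u}>0$, $(Qx)_r=1$, and row $r$ ranks every column $u'$ with $Q_{r,u'}x_{u'}>0$ at least as high as $u$.*

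**Lemma E.2** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). *Consider at most $T$ adaptively chosen contexts $C_t$ of norm at most one, with $\|\theta\|_2\le1$ and conditionally 1-subgaussian noise. Let $V_t=I+\sum_{s<t}C_sC_s^\top$, and let $\hat\theta_t$ be the ridge estimate. With probability at least $1-\delta$, for all $t$,*
$$\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{2\log(1/\delta)+d\log(1+T)}.$$
*Moreover, $\sum_t\|C_t\|_{V_t^{-1}}^2\le2d\log(1+T)$ always holds.*

**Lemma E.3** (Tropp, 2012, Theorem 1.1). *Let $W_1,\dots,W_n$ be independent positive semidefinite matrices of dimension at most $d$, each with mean $I$ and norm at most $\kappa$. Then $\sum_tW_t\succeq(n/2)I$ with probability at least $1-d\,e^{-n/(8\kappa)}$.*
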